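# Likelihood Inference for Locally Stationary Processes that Cross the Invertibility Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood theory for locally stationary Gaussian time series rests on the principle that only the time-varying spectral density matters. We show that this principle fails when a moving average root crosses the unit circle. We study smooth, identifiable parametric models whose transfer function has finitely many simple zeros, at interior times and with freely varying positions. Each zero is an *exit* or an *entry*, according to the direction of the crossing, and the spectral density does not show which. From $T$ observations, an exit can be located at rate $T$, but an entry only at rate $\sqrt{T\log T}$. Both rates are optimal, the first provided that the slope of the crossing is unknown. One procedure attains both, is efficient for the other parameters, and recovers the direction of each crossing. The exact maximum likelihood estimator is consistent if there is no exit. In moving average models where the log modulus of a dominant root is an unknown polynomial in time, it is inconsistent as soon as that root exits. For overdifferenced white noise, the likelihood ratio test of stationarity in the simplest such model rejects with probability tending to one.

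**Keywords**: Time-varying moving average; Noninvertibility; Link functions; Inconsistent maximum likelihood; Optimal rates; Spectrogram zeros

## 1 Introduction

Locally stationary processes (Dahlhaus, 1997) describe series whose dependence drifts slowly. In their likelihood theory, the exact Gaussian likelihood and its Whittle approximations are asymptotically interchangeable. Consistency, rates and efficiency bounds can then be read from the time-varying spectral density function (SDF) (Dahlhaus, 1996, 2000; see Dahlhaus, 2012, for a review and Palma and Olea, 2010, for long memory). For short memory processes, these results assume that the SDF is bounded away from zero.

The locally stationary basis (LSB) processes of Ganguly and Craigmile (2021) build such requirements into the model. Basis expansions are passed through link functions chosen to keep the process causal and invertible at every time. That paper gives consistency and efficiency of the exact maximum likelihood (ML) estimator, and a chi-squared likelihood ratio test of stationarity. Parameter curves can also be fitted without links (Palma et al., 2013). It is then natural to ask what the links protect against, and what can be learned when a moving average root does cross the unit circle.

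The stationary theory suggests that little should change. A Gaussian process cannot distinguish a root from its reflection in the circle (e.g., Rosenblatt, 2000). With roots on the circle, ML estimation remains consistent and converges quickly (Hannan, 1973; Davis and Dunsmuir, 1996; Davis and Song, 2011). Invertibility and prediction for time-varying moving averages were studied by Hallin (1986), but we know of no estimation theory for a smooth crossing. A transversal crossing is not a degenerate case, because no small perturbation of the parameter curves removes it.

We develop that theory, and find that it is governed by the direction of the crossing. Consider
$$X_t=\epsilon_t-\theta(t/T)\epsilon_{t-1}\quad\text{and}\quad X_t=\theta(t/T)\epsilon_t-\epsilon_{t-1},\qquad \theta(u)=e^{\gamma(u-\omega)},\tag{1}$$
with Gaussian white noise $\epsilon_t$ and unknown $\gamma>0$ and $\omega\in(0,1)$. The two processes have the same time-varying SDF. In the first, the optimal rate for $\omega$ is $T$, as for an abrupt change point, yet the exact ML estimator of $\gamma$ is inconsistent. In the second, the optimal rate is $\sqrt{T\log T}$ and the ML estimator is consistent. The two processes can be told apart with probability tending to one.

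Several tools come from other fields. Approximate null vectors at zeros of one orientation are classical in semiclassical analysis (Davies, 1999; Zworski, 2001). Trefethen and Chapman (2004) constructed them for variable-coefficient Toeplitz matrices, and Basak et al. (2019) estimated the resulting small singular values by transfer matrices. Trace formulas for these matrices go back to Kac et al. (1953); see Bourget et al. (2016). Spectrogram zeros were used for filtering by Flandrin (2015) and linked to Gaussian analytic functions by Bardenet et al. (2020). Our contribution is the statistical theory.

Section 2 classifies the zeros and gives examples. Section 3 contains the estimators and their large sample theory, and Section 4 treats testing. We close with a discussion in Section 5. All proofs are in the Supplementary Material that follows it.

## 2 LSB processes with zeros

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\langle g\rangle=(2\pi)^{-1}\int_0^1\int_{\mathbb T}g(u,\lambda)\,d\lambda\,du$.

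**Definition 2.1.** Let $\{\epsilon_t\}$ be independent $N(0,1)$ variables, and let $\mathcal B$ be compact. A *smooth model* for $X=(X_1,\dots,X_T)^\top$ is
$$X_t=\sum_{j\in\mathbb Z}a_j(t/T;\beta)\,\epsilon_{t-j},\qquad A_\beta(u,\lambda)=\sum_j a_j(u;\beta)e^{-ij\lambda},$$
where the $a_j$ are real and the transfer function $A$ is $C^\infty$ on a neighborhood of $[0,1]\times\mathbb T\times\mathcal B$.

This covers LSB processes whose basis functions, links and transfer function are smooth. We write $X=B_\beta\epsilon$, $\Sigma_\beta=B_\beta B_\beta^*$ and $f_\beta=|A_\beta|^2$, so that the SDF is $f_\beta/2\pi$.

**Definition 2.2.** At a zero $z=(u,\lambda)$ of $A$ with $\partial_\lambda A(z)\ne0$, the *slope* is
$$s=\frac{\partial_uA(z)}{i\,\partial_\lambda A(z)}.$$
The zero is *simple* if $\operatorname{Re}s\neq0$. It is an *exit* if $\operatorname{Re}s>0$ and an *entry* if $\operatorname{Re}s<0$.

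A zero is simple exactly when $(\operatorname{Re}A,\operatorname{Im}A)$ has nonzero Jacobian there. If it comes from a factor $1-\theta(u)e^{-i\lambda}$, then $s=\theta'/\theta$. At an exit, the inverse root $\theta(u)$ therefore leaves the unit disc.

A *real* zero has $\lambda\in\{0,\pi\}$ and one free coordinate, $u$. Other zeros occur in pairs $(u,\pm\lambda)$, with conjugate slopes and two free coordinates. Our basic assumption is as follows.

> **(AZ)** $\mathcal B$ is a compact box and $\beta=(\omega,\gamma)$. Each $A_\beta$ has exactly $n$ zeros $z_k=(u_k,\lambda_k)$ in $[0,1]\times\mathbb T$. They are simple, $0<u_k<1$, and $\omega\in\mathbb R^n$ lists their free coordinates.

After a smooth reparameterization, (AZ) holds near any parameter value at which the zeros are simple and interior, and the derivative of their coordinates with respect to $\beta$ has rank $n$. The type of each zero is constant on $\mathcal B$. We label the exits $z_1,\dots,z_m$.

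### 2.1 Statistical properties

Near a simple zero,
$$f=|\partial_\lambda A(z_k)|^2\Big[\{\lambda-\lambda_k-(u-u_k)\operatorname{Im}s_k\}^2+\{(u-u_k)\operatorname{Re}s_k\}^2\Big]+O(|z-z_k|^3).\tag{2}$$
Thus the SDF determines $s_k^+=|\operatorname{Re}s_k|+i\operatorname{Im}s_k$. It does not determine the type, since replacing $A$ by $\bar A$ exchanges exits and entries. The covariance matrix does record the difference.

**Lemma 2.3.** *Assume (AZ), and let $\mu_1\le\dots\le\mu_T$ be the eigenvalues of $\Sigma_\beta$. There are $c,C>0$ such that, for all large $T$ and all $\beta$,*
$$\mu_j\le CT^{-2}\quad(j\le m),\qquad \mu_j\ge cj/T\quad(j>m).$$

Each exit thus forces the data to satisfy one almost exact linear constraint.

### 2.2 Example processes

**A simple example:** Both processes in (1) have a single zero, at $(\omega,0)$. Its slope is $\gamma$ for the first and $-\gamma$ for the second. For the first, put $c_t=\prod_{j=1}^t\theta(j/T)^{-1}$. Then
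$$\sum_{t=1}^Tc_tX_t=c_T\epsilon_T-\epsilon_0 .$$
The weights form a Gaussian bump of width of order $\sqrt T$ near $t=T\omega$. Its height is exponentially larger than $\max(1,c_T)$, which gives the constraint.

**LSB-MA($q$) processes:** Let
$$A_\beta(u,\lambda)=\sigma(u)\,p(u,e^{-i\lambda})\,r(u,e^{-i\lambda}),\tag{3}$$
where $p$, of degree $d\in\{1,2\}$, is
$$p(u,\zeta)=1\pm\rho(u)\zeta\quad\text{or}\quad p(u,\zeta)=1-2\rho(u)\cos\varphi(u)\,\zeta+\rho(u)^2\zeta^2 .$$
The curve $\log\rho$ is a polynomial of degree at most $J$ with unknown coefficients. When $d=2$, so is $\operatorname{logit}(\varphi/\pi)$. The factor $r$ is a real polynomial in $\zeta$ of degree at most $q-d$, with $r(u,0)=1$. Both $r$ and $\sigma>0$ depend smoothly on $u$ and on further, separate parameters. At the true parameter we suppose the following.

> **(AM)** The inverse roots of $r(u,\cdot)$ have modulus less than $\min\{1,\rho(u)\}$ for all $u$. The zeros of $\log\rho$ in $[0,1]$ are simple and interior.

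There are at most $J$ crossing times, so polynomial interpolation shows that the zeros can be moved independently. Hence (AZ) holds locally. The exits are the upcrossings of the level one by $\rho$.

## 3 Statistical inference

Throughout, the true value $\beta_0=(\omega_0,\gamma_0)$ is interior to $\mathcal B$. We write $A_0$, $f_0$ and $\Sigma_0$ for the transfer function, its squared modulus and the covariance matrix of the data.

### 3.1 Likelihood-based estimation

An exact ML estimator $\hat\beta^{ML}$ is any global minimizer of
$$L_T(\beta)=T^{-1}\log\det\Sigma_\beta+T^{-1}X^\top\Sigma_\beta^{-1}X .$$
When there are exits, the likelihood has narrow ridges on which the data satisfy the constraints. A wrong value of $\gamma$ can be placed on a ridge by a very small change in $\omega$. Along the ridge, the determinant rewards parameters that make $\mu_1,\dots,\mu_m$ smaller. This is the source of the inconsistency below.

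### 3.2 Regularized Whittle-based estimation

For $g=\sum_jg_j(u)e^{-ij\lambda}$, let $\mathcal T(g)$ be the $T\times T$ matrix with $(t,t')$ entry $g_{t-t'}(t/T)$. Put $\eta=T^{-\alpha}$ for a small $\alpha>0$, and let $\hat\beta=(\hat\omega,\hat\gamma)$ minimize
$$L_T^W(\beta)=\Big\langle\log(f_\beta+\eta)+\frac{\eta}{f_\beta+\eta}\Big\rangle+\frac1TX^\top\mathcal T\Big(\frac1{f_\beta+\eta}\Big)X .$$
This is a regularized version of the likelihood approximation of Dahlhaus (2000).

A second step uses the Gaussian-window transform
$$V(u,\lambda;s)=T^{1/4}\sum_{t=1}^TX_t\exp\{-i\lambda t-s(t-Tu)^2/(2T)\}.$$
Put $\hat z_k=z_k(\hat\beta)$ and $\hat s_k=s_k^+(\hat\beta)$. Let $\tilde z_k$ be a zero of $V(\cdot,\cdot\,;\hat s_k)$ closest to $\hat z_k$, or $\hat z_k$ itself if there is none. For a real zero, the frequency is held fixed in this search. Both steps use the model only through its SDFs.

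### 3.3 Large sample theory

We use an identifiability condition and, for the exact likelihood only, a condition on the determinant.

> **(AI)** $f_\beta\ne f_{\beta_0}$ for $\beta\neq\beta_0$, and the components of $\nabla_\beta f_\beta$ at $\beta_0$ are linearly independent functions.

> **(AD)** $\Sigma_\beta$ is nonsingular for large $T$, and $T^{-1}\log\det\Sigma_\beta$ converges uniformly on $\mathcal B$ to a finite limit, written $\langle\log f_\beta\rangle-\kappa(\beta)$.

**Theorem 3.1 (Limit of the ML estimator).** *Assume (AZ).*

*(a) Under (AD), $\hat\omega^{ML}\to\omega_0$ in probability, and the distance from $\hat\gamma^{ML}$ to the set of minimizers of*
$$\mathcal M(\gamma)=\big\langle\log f_{(\omega_0,\gamma)}+f_0/f_{(\omega_0,\gamma)}\big\rangle-\kappa(\omega_0,\gamma)$$
*tends to zero in probability.*

*(b) If there are no exits, then (AD) holds with $\kappa=0$, and under (AI) the ML estimator is consistent.*

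*(c) Suppose that (AD) holds and*
$$\limsup_{\gamma\to\gamma_0}\frac{\kappa(\omega_0,\gamma)-\kappa(\omega_0,\gamma_0)}{|\gamma-\gamma_0|}>0 .$$
*Then $\beta_0$ has a neighborhood $N$ with $P(\hat\beta^{ML}\in N)\to0$.*

For the moving average examples, these conditions can be verified.

**Corollary 3.2 (Inconsistency).** *In model (3) under (AM), condition (AD) holds near $\beta_0$ with*
$$\kappa=2d\min_{0\le v\le1}\Big\{\int_0^v(\log\rho)_-\,du+\int_v^1(\log\rho)_+\,du\Big\}.$$
*If the true $\rho$ has an upcrossing of one, the exact ML estimator is inconsistent over every compact parameter set that has $\beta_0$ in its interior.*

The data nevertheless carry more information than in a regular model. Let
$$\Gamma=\tfrac12\big\langle\nabla_\gamma\log f\,(\nabla_\gamma\log f)^\top\big\rangle\Big|_{\beta=\beta_0}.$$
This matrix is finite, because changing $\gamma$ does not move the zeros. It is positive definite under (AI).

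**Theorem 3.3 (Rates and asymptotic normality).** *Assume (AZ) and (AI). There is an absolute constant $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$,*
$$\sqrt T(\hat\gamma-\gamma_0)\xrightarrow{d}N(0,\Gamma^{-1}),\qquad \hat\omega-\omega_0=O_p\{(T\log T)^{-1/2}\},$$
*and, at every exit,*
$$\tilde z_k-z_k(\beta_0)=O_p(T^{-1}).$$
*The data may have any smooth transfer function $A_0$ with $|A_0|^2=f_{\beta_0}$, the exits being those of $A_0$. The conclusions persist if one adds to $X$ a centered error, jointly Gaussian with $\epsilon$, whose covariance matrix has operator norm $O(T^{-2})$.*

The matching lower bounds hold within the exactly specified parametric model. Write $\mathcal B_T(K)=\{\beta:|\beta-\beta_0|\le K/\sqrt T\}$.

**Theorem 3.4 (Efficiency).** *Assume (AZ) and (AI).*

*(a) For any estimators $\check\gamma$ and any vector $\ell$,*
$$\lim_{K\to\infty}\liminf_{T\to\infty}\sup_{\beta\in\mathcal B_T(K)}T\,E_\beta\{\ell^\top(\check\gamma-\gamma)\}^2\ge\ell^\top\Gamma^{-1}\ell .$$

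*(b) No estimator of a free coordinate of an entry has error $o_p\{(T\log T)^{-1/2}\}$ uniformly over $\mathcal B_T(1)$.*

*(c) If $z_k$ is an exit with $\nabla_\gamma s_k(\beta_0)\neq0$, no estimator of $z_k$ has error $o_p(T^{-1})$ uniformly over $\mathcal B_T(1)$.*

Both models in (1) satisfy (AZ) and (AI) on compact boxes in $(0,1)\times(0,\infty)$. The first is a case of (3) and has $s=\gamma$. This gives the estimation claims made for them in Section 1.

## 4 Testing for stationarity and for the direction of a crossing

The likelihood ratio test of Ganguly and Craigmile (2021) can fail completely when the link permits a crossing.

**Theorem 4.1.** *Let the data be the stationary series $X_t=\epsilon_t-\epsilon_{t-1}$. Fit*
$$X_t=\epsilon_t-\exp(\beta_1+\beta_2t/T)\,\epsilon_{t-1}$$
*over any compact neighborhood of $\beta=0$, and let $\Lambda=T\{\min_{\beta_2=0}L_T-\min L_T\}$. There is $c>0$ such that*
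$$P(\Lambda\ge cT)\to1\qquad\text{and}\qquad P(|\hat\beta^{ML}|\ge c)\to1 .$$

Hence the test has size tending to one for any fixed critical value. In the positive direction, Gaussian data reveal which way a root has crossed.

**Theorem 4.2.** *In the setting of Theorem 3.3, declare $z_k$ an exit if $|V(\hat z_k;\hat s_k)|\le(\log T)^{-1/4}$, and an entry otherwise. With probability tending to one, every zero is classified correctly.*

## 5 Discussion

Once a transfer function has zeros, its SDF no longer determines the statistical problem. The direction of each crossing decides the attainable rate, and it can decide whether exact ML estimation is consistent. This does not contradict the theorems of Ganguly and Craigmile (2021), whose assumptions exclude such zeros. It shows that links which enforce invertibility remove a real failure of the likelihood. If crossings are allowed, the procedure of Section 3.2 avoids that failure.

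Some questions remain open. We have not found the optimal constants for the two faster rates. In the presence of exits, we have verified (AD) only for model (3) under (AM). Our proofs assume Gaussian innovations and smooth transfer functions, which excludes splines and long memory, and they do not treat roots that touch the circle tangentially. Finally, the ML results concern the global maximizer, which a numerical search might miss.

## Supplementary Material

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Constants $c,C$ may change between lines. Vectors in $\mathbb C^T$ are extended by zero to $\ell^2(\mathbb Z)$.

We extend $A$ to $u\in\mathbb R$ by composing with a smooth monotone map that fixes $[0,1]$, takes values close to $[0,1]$, and is eventually constant on each side. Under (AZ), this adds no zeros.

### S1 Tools

**Symbols.** Let $(Uv)_t=(t/T)v_t$ and $(Sv)_t=v_{t-1}$, and let $P$ restrict to $1\le t\le T$. For smooth $g$ with $C^6$ norm $\|g\|_*$, put $\operatorname{Op}(g)=\sum_jg_j(U)S^j$. Then $B_\beta=P\operatorname{Op}(A_\beta)$ and $\mathcal T(g)=P\operatorname{Op}(g)P^*$.

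The functions $g_j,g_j',g_j''$ are $O\{\|g\|_*(1+|j|)^{-4}\}$, and $S^jg_l(U)=g_l(U-j/T)S^j$. Summing over the indices gives $\|\operatorname{Op}(g)\|\le C\|g\|_*$ and
$$\|\operatorname{Op}(g)^*-\operatorname{Op}(\bar g)\|\le\frac{C\|g\|_*}T,\qquad\|\operatorname{Op}(g)\operatorname{Op}(h)-\operatorname{Op}(gh)\|\le\frac{C\|g\|_*\|h\|_*}T.\tag{S1}$$
Since $(I-P^*P)S^jP^*$ has rank at most $|j|$, we also have $\|\mathcal T(g)\mathcal T(h)-\mathcal T(gh)\|_1\le C\|g\|_*\|h\|_*$.

For $0<\eta\le1$, say that a matrix $M$ *has symbol* $g$ if $\|g\|_*+\|M-\mathcal T(g)\|_1=O(\eta^{-C})$. Then symbols multiply, and a Riemann sum gives
$$\operatorname{tr}M=T\langle g\rangle+O(\eta^{-C}).\tag{S2}$$
By (S1), $\Sigma_\beta$ has symbol $f_\beta$, and likewise for derivatives in $\beta$. Multiplying $(\Sigma_\beta+\eta)\mathcal T\{1/(f_\beta+\eta)\}-I$ by $(\Sigma_\beta+\eta)^{-1}$ shows that this inverse has symbol $1/(f_\beta+\eta)$. All bounds are uniform in $\beta$, and the powers of $\eta$ do not depend on the model.

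**Quadratic forms.** Let $G_\beta$ be symmetric matrices, Lipschitz in $\beta$ with constant at most $T^C$. If $\|\Sigma_0^{1/2}G_\beta\Sigma_0^{1/2}\|\le a_T$ with $a_T\geq1$, then
$$\sup_\beta|X^\top G_\beta X-\operatorname{tr}G_\beta\Sigma_0|=O_p(a_T\sqrt{T\log T}).\tag{S3}$$
Indeed, at one $\beta$ the deviation exceeds $Ca_T(\sqrt{Tx}+x)$ with probability at most $4e^{-x}$ (Laurent and Massart, 2000). A union bound over a polynomially fine grid gives (S3).

**Wave packets.** For $z=(u,\lambda)$ with $0<u<1$, put
$$v_z[\phi]_t=T^{-1/4}e^{i\lambda t}\phi(x_t),\qquad x_t=(t-Tu)/\sqrt T .$$
For Schwartz functions $\phi$, restriction to $1\le t\le T$ changes this vector by less than any power of $1/T$. Inner products of packets at the same $z$ tend to $L^2(\mathbb R)$ inner products. Packets at distinct points are asymptotically orthogonal.

Expanding $g_j(u+x_t/\sqrt T)\,\phi(x_t-j/\sqrt T)$ to first order gives, in $\ell^2$,
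$$\operatorname{Op}(g)v_z[\phi]=g(z)v_z[\phi]+T^{-1/2}v_z[\partial_ug(z)\,x\phi-i\partial_\lambda g(z)\,\phi']+O(T^{-1}).\tag{S4}$$
Put $\epsilon_z[\phi]=v_z[\bar\phi]^*\epsilon$. These variables converge jointly in law to $\int\phi\,dW_z$. Here $W_z$ is a real Brownian motion if $\lambda\in\{0,\pi\}$, and a complex one otherwise.

Suppose that $A_0(z)=0$ and $\partial_\lambda A_0(z)\neq0$, with slope $s^0$; the zero need not be simple. By (S1) and (S4),
$$\sqrt T\,v_z[\bar\phi]^*X=i\partial_\lambda A_0(z)\,\epsilon_z[\phi'+s^0x\phi]+O_{L^2}(T^{-1/2}).\tag{S5}$$
Let $F_{z,T}(w,s)$ denote the left side for $\phi=e^{-sx^2/2+wx}$, where $\operatorname{Re}s>0$. Then
$$F_{z,T}(w,s)=i\partial_\lambda A_0(z)\,\epsilon_z\big[\{(s^0-s)x+w\}e^{-sx^2/2+wx}\big]+O_{L^2}(T^{-1/2}).\tag{S6}$$
This function is holomorphic, with locally bounded second moments. By Cauchy's estimates, it and its derivatives are tight in the topology of locally uniform convergence. Completing the square shows that
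$$V\big(z+(a,b)/\sqrt T;s\big)=e^{-ibu\sqrt T-sa^2/2}\,F_{z,T}(sa-ib,s).\tag{S7}$$
The map $(a,b)\mapsto sa-ib$ is a real-linear bijection from $\mathbb R^2$ to $\mathbb C$.

### S2 Proof of Lemma 2.3

**Lemma S1.** *Assume (AZ). Uniformly in $\beta$, in $v\in\mathbb C^T$, and in $g$ with uniformly bounded derivatives of each order,*
$$\|\operatorname{Op}(g)v\|\le C\|B_\beta^*v\|+C\{T^{-1/2}+\max_k|g(z_k)|\}\|v\| .$$

*Proof.* Take smooth real cutoffs $\chi_k$ with disjoint compact supports, equal to one near $z_k$. After subtracting $\sum_k g(z_k)\chi_k$, we may assume that $g$ vanishes at the zeros.

Near a simple zero, $\operatorname{Re}A$ and $\operatorname{Im}A$ are coordinates. Away from the zeros we can divide by $A$. Taylor's formula and a partition of unity therefore give $g=g^{(1)}A+g^{(2)}\bar A$, with uniformly smooth $g^{(1)},g^{(2)}$. By (S1),
$$\|\operatorname{Op}(g)v\|\le C\{\|\operatorname{Op}(A)v\|+\|\operatorname{Op}(A)^*v\|+\|v\|/T\}.$$
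Now $\operatorname{Op}(A)^*v=B_\beta^*v$. The commutator of $\operatorname{Op}(A)$ with its adjoint is $O(1/T)$, so $\|\operatorname{Op}(A)v\|^2\le\|B_\beta^*v\|^2+C\|v\|^2/T$. ∎

We now prove Lemma 2.3, writing $B=B_\beta$.

*Small eigenvalues.* For $k\le m$, let $e_k=Pv_{z_k}[e^{-\bar s_kx^2/2}]$. These vectors are asymptotically orthogonal, with norms bounded away from zero. By (S1) and (S4), $\|B^*e_k\|=O(1/T)$. The min–max principle gives $\mu_m\le CT^{-2}$.

*Localization.* Let $\|v\|=1$ and $\|B^*v\|\le\delta$, where $\delta\ge T^{-1/2}$. Put $v_k=\operatorname{Op}(\chi_k)v$. Lemma S1 and (S1) give
$$\Big\|v-\sum_kv_k\Big\|+\sum_k\Big\{\|(U-u_k)v_k\|+\|(S-e^{-i\lambda_k})v_k\|\Big\}\le C\delta.\tag{S8}$$

*The gap.* We use a harmonic approximation, in the spirit of Simon (1983). Suppose that $T\mu_{m+1}\to0$ along a sequence on which $\beta$ converges. Then there are unit vectors $v$, orthogonal to $e_1,\dots,e_m$, with $\sqrt T\|B^*v\|\to0$.

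Write $v_k=v_{z_k}[\phi_{k,T}]$, with $\phi_{k,T}$ piecewise linear. By (S8) with $\delta=T^{-1/2}$, the functions $\phi_{k,T}$, $x\phi_{k,T}$ and $\phi_{k,T}'$ are bounded in $L^2$. By Rellich's theorem, $\phi_{k,T}\to\phi_k$ in $L^2$ along a subsequence. The limits cannot all vanish, since $\|v\|=1$.

For any Schwartz function $\psi$, we have $v_{z_k}[\psi]^*v\to\int\bar\psi\phi_k$. The terms $v_l$ with $l\ne k$ drop out by (S4), because $\chi_l$ vanishes near $z_k$. Hence, again by (S4),
$$0=\lim\sqrt T\,v_{z_k}[\psi]^*B^*v=\int\overline{i\partial_\lambda A(z_k)(s_kx\psi-\psi')}\;\phi_k\,dx .$$
Thus $\phi_k'+\bar s_kx\phi_k=0$, and $\phi_k$ is a multiple of $e^{-\bar s_kx^2/2}$. At an entry this function is not in $L^2$, so $\phi_k=0$. At an exit, $\phi_k=0$ because $v$ is orthogonal to $e_k$. This contradiction proves $\mu_{m+1}\ge c/T$.

*Counting.* We count dimensions by time and frequency truncation, as in Landau (1967). Let $E_k$ project onto the times $|t/T-u_k|\le R\delta$, and let $E_k'$ project onto the frequencies $|\lambda-\lambda_k|\le R\delta$. By (S8), $\|v_k-E_k'E_kv_k\|\le C/R$.

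Fix $R$ large and take $\delta$ below a small constant. Then $E=\sum_kE_k'E_k\operatorname{Op}(\chi_k)$ satisfies $\|Ev\|\ge1/2$, while $\|E\|_F^2\le CT\delta^2$. Summing over eigenvectors shows that at most $CT\delta^2$ eigenvalues are at most $\delta^2$. For larger $\delta$ this bound is trivial. Taking $\delta^2=\max(\mu_j,1/T)$ and using the gap gives $j\le CT\mu_j$ for $j>m$. ∎

Let $\Pi_\beta$ be the projection onto the first $m$ eigenvectors. It is a real matrix, and the gap makes it Lipschitz in $\beta$ with constant $O(T)$. Since $\Pi_\beta$ commutes with $\Sigma_\beta$,
$$\|B_\beta^*\Pi_\beta e_k\|+\|B_\beta^*(I-\Pi_\beta)e_k\|\le C/T,\qquad\|(I-\Pi_\beta)e_k\|\le CT^{-1/2}.\tag{S9}$$
In particular, $\Pi_\beta e_1,\dots,\Pi_\beta e_m$ form a basis of its range.

### S3 Proof of Theorem 3.1

Put $q_T(\beta)=T^{-1}X^\top\Sigma_\beta^{-1}X$ and $Q(\beta)=\langle f_0/f_\beta\rangle$.

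**Proposition S2.** *Let the data have any smooth transfer function $A_0$, and let the fitted matrices $\Sigma_\beta$ be nonsingular.*

*(i) For fixed $\eta>0$, $q_T(\beta)\ge\langle f_0/(f_\beta+\eta)\rangle-o_p(1)$ uniformly in $\beta$.*

*(ii) Assume (AZ), and let $\beta^*=(\omega^*,\gamma^*)$ with $\omega^*$ interior. Suppose that $A_0=0$ and $\partial_\lambda A_0\ne0$ at every zero of $A_{\beta^*}$. Then, for each $\varepsilon>0$,*
$$P\Big\{\inf_{|\beta-\beta^*|\le\varepsilon}q_T(\beta)\le Q(\beta^*)+\varepsilon\Big\}\to1 .$$

*Proof.* By (S2) and (S3), uniformly in $\beta$,
$$T^{-1}X^\top(\Sigma_\beta+\eta)^{-1}X=\langle f_0/(f_\beta+\eta)\rangle+o_p(1).\tag{S10}$$
This proves (i).

For (ii), consider the parameters $\beta$ obtained by adding $\tau/\sqrt T$ to the exit coordinates of $\beta^*$, where $\tau\in\mathbb R^m$ and $|\tau|\le R$. For these, Lemma S1 with $g=\bar A_0$ gives
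$$\Sigma_0\preceq C_R(\Sigma_\beta+T^{-1}).\tag{S11}$$

*Step 1: solving the constraints.* We show that $\Pi_\beta X=0$ for some such $\beta$, with limiting probability arbitrarily close to one when $R$ is large. There is nothing to prove if $m=0$.

The equation says that $\sqrt T\,e_k(\beta)^*\Pi_\beta X=0$ for all $k\le m$. Keeping one member of each conjugate pair leaves $m$ real equations.

By (S9) and (S11), $\sqrt T\,e_k^*(I-\Pi_\beta)X$ has variance $O(1/T)$. Gaussian tail bounds on a polynomially fine grid show that it is $o_p(1)$ uniformly in $\tau$. Also, $\sqrt T\,e_k^*X=V(z_k(\beta);s_k(\beta))$.

Divide each equation by the nonzero factor in (S7). This gives a continuous random map from the ball $|\tau|\le R$ to $\mathbb R^m$. By (S6), it converges in law, in the uniform norm, to the map with components $F_k(s_k^*a_k-ib_k)$. Here $(a_k,b_k)$ is the part of $\tau$ that moves $z_k$, with $b_k=0$ at a real zero, and
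$$F_k(w)=i\partial_\lambda A_0(z_k)\int(\nu_kx+w)e^{-s_k^*x^2/2+wx}\,dW_{z_k}(x),\qquad\nu_k=s_k^0-s_k^* .$$

At a real zero, $F_k$ almost surely changes sign on $\mathbb R$. Indeed, its kernel is a linear polynomial times a Gaussian centered at $w/s_k^*$. The normalized values at $N$ widely spaced points are therefore nearly independent. Hence the probability of no sign change is at most $2^{1-N}$, for every $N$.

At a nonreal zero, $F_k$ almost surely has an isolated zero in $\mathbb C$. If $\nu_k=0$, the origin is one. Otherwise, $E|F_k(w)|^2\le Ce^{C|w|^2}$ shows that $F_k$ is almost surely entire of order at most two. If it had no zero, Hadamard's theorem would give $(\log F_k)'''(0)=0$. This is a nontrivial polynomial relation among its first four Taylor coefficients. Their kernels are a Gaussian times polynomials of degrees $1,2,3,4$, so they have a joint density on $\mathbb C^4$. The relation thus has probability zero.

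With probability tending to one as $R\to\infty$, the limiting map therefore has nonzero Brouwer degree on some product of intervals and ellipses inside the ball. The continuous maps with this property form an open set, and each of them has a zero. The portmanteau theorem completes Step 1.

*Step 2: the quadratic form at a solution.* Suppose $\Pi_\beta X=0$. Then only eigenvalues $\mu\ge c/T$ contribute to $q_T(\beta)$, and for these
$$\frac1\mu\le\frac1{\mu+\eta}+\frac{C\eta}{(\mu+1/T)(\mu+\eta)} .$$
Let $G_\beta=\eta(\Sigma_\beta+1/T)^{-1}(\Sigma_\beta+\eta)^{-1}$. By (S11),
$$\|\Sigma_0^{1/2}G_\beta\Sigma_0^{1/2}\|\le C_R,\qquad\operatorname{tr}G_\beta\Sigma_0\le C_R\operatorname{tr}\{\eta(\Sigma_\beta+\eta)^{-1}\}.$$
The bounds (S2), (S3) and (S10) are uniform, so they apply at the random solution. They give
$$q_T(\beta)\le Q(\beta^*)+C_R\langle\eta/(f_{\beta^*}+\eta)\rangle+o_p(1).$$
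Choose $R$ large and then $\eta$ small. ∎

*Proof of (a).* Let $\mathcal L=\langle\log f_\beta\rangle-\kappa+Q$. If $\omega\neq\omega_0$, some zero of $f_\beta$ is not a zero of $f_0$. (The zeros cannot exchange labels, since they are distinct throughout a box.) By (2), $Q(\beta)=\infty$ in that case. If $\omega=\omega_0$, then $\mathcal L=\mathcal M<\infty$.

Replacing $Q$ by $\langle f_0/(f_\beta+\eta)\rangle$ gives continuous functions that increase to $\mathcal L$ as $\eta\downarrow0$. Their minima over a compact set increase to the minimum of $\mathcal L$ there. By Proposition S2(i), on any compact set containing no minimizer of $\mathcal L$, we have $\inf L_T\ge\min\mathcal L+c$ with probability tending to one. Proposition S2(ii), applied at a minimizer, gives $\min_{\mathcal B}L_T\le\min\mathcal L+o_p(1)$. This proves (a).

*Proof of (b).* For fixed $\eta$, (S2) and polynomial approximation give $T^{-1}\log\det(\Sigma_\beta+\eta)\to\langle\log(f_\beta+\eta)\rangle$ uniformly. When $m=0$, Lemma 2.3 gives
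$$0\le\frac1T\log\frac{\det(\Sigma_\beta+\eta)}{\det\Sigma_\beta}\le\int_0^1\log\Big(1+\frac{\eta}{cx}\Big)dx ,$$
which tends to zero with $\eta$. By (2), $\langle\log(f_\beta+\eta)\rangle\to\langle\log f_\beta\rangle$ uniformly. Hence $\kappa=0$.

With $\psi(x)=x-1-\log x$, we then have $\mathcal M(\gamma)-\mathcal M(\gamma_0)=\langle\psi(f_0/f_{(\omega_0,\gamma)})\rangle$. Under (AI), this is positive for $\gamma\ne\gamma_0$.

*Proof of (c).* Since $\nabla_\gamma A$ vanishes at the zeros, $|\nabla_\gamma A|\le C|A|$. Hence $f_0/f_{(\omega_0,\gamma)}=1+O(|\gamma-\gamma_0|)$ uniformly, and
$$\mathcal M(\gamma)-\mathcal M(\gamma_0)=O(|\gamma-\gamma_0|^2)-\{\kappa(\omega_0,\gamma)-\kappa(\beta_0)\}.$$
This is negative for some $\gamma$. So $\gamma_0$ lies outside the closed set of minimizers, and (a) applies. ∎

### S4 Proofs of Corollary 3.2 and Theorem 4.1

*Proof of Corollary 3.2.* We evaluate the determinant by a transfer matrix argument. Write $B_\beta=\operatorname{diag}\{\sigma(t/T)\}[B_-,B_+]$, where $B_-$ acts on $\epsilon_{1-q},\dots,\epsilon_0$ and $B_+$ is unit lower triangular. With $G=B_+^{-1}B_-$,
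$$\det\Sigma_\beta=\det(I_q+G^\top G)\prod_t\sigma(t/T)^2 .\tag{S12}$$
The vector $(x,-Gx)$ solves the homogeneous moving average recursion with initial values $x$. Up to a factor $q$, the form $x^\top(I_q+G^\top G)x$ therefore equals $\sum_{t=0}^T|x_t|^2$, where $x_t$ is the orbit of $x$ under the companion matrices.

By (AM), there are coordinates $(x^+,x^-)\in\mathbb R^d\times\mathbb R^{q-d}$, smooth in $u$ and in $\beta$ near $\beta_0$, in which the companion matrix is block diagonal. The first block is $\rho(u)$ times an orthogonal matrix. In a Lyapunov norm, the second has norm at most $(1-c)\min\{1,\rho(u)\}$. Consecutive coordinate systems differ by $I+O(1/T)$. For large $T$, three facts follow.

- Every orbit grows by a factor at most $\rho(t/T)+O(1/T)$ at step $t$.
- The cone $|x^-|\le|x^+|$ is invariant, and within it $|x_t^+|=\{\rho(t/T)+O(1/T)\}|x_{t-1}^+|$.
- The orbits with $x_T^+=0$ form a subspace of codimension at most $d$. By the preceding fact they satisfy $|x_t^+|\le|x_t^-|$ throughout, so they contract geometrically.

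By min–max, the $d$ largest eigenvalues of $I_q+G^\top G$ are $\exp\{2T\max_v\int_0^v\log\rho+O(\log T)\}$, and the others lie in $[1,C]$. Jensen's formula gives $\langle\log f\rangle=\int_0^1\log\sigma^2+2d\int_0^1(\log\rho)_+$. Subtracting gives the stated $\kappa$.

An upcrossing makes $\kappa(\beta_0)>0$. Multiplying $\log\rho$ by $1+y$ leaves the zeros in place and multiplies $\kappa$ by $1+y$. Theorem 3.1(c) therefore applies on a small box around $\beta_0$. A global minimizer over a larger set that lies in this box also minimizes over the box, so the conclusion extends to larger sets. ∎

*Proof of Theorem 4.1.* For constant $\theta$, we have $\det\Sigma=\sum_{k=0}^T\theta^{2k}$, so $T^{-1}\log\det\Sigma\ge\langle\log f\rangle$. Proposition S2(i), with $\eta\downarrow0$ as above, gives
$$\min_{\beta_2=0}L_T\ge\langle\log f_0\rangle+1-o_p(1)=1-o_p(1).$$
By (S12), $\det\Sigma_\beta\ge1$ for all $\beta$. For each $\varepsilon>0$, Proposition S2(i) thus also gives $L_T\ge1-\varepsilon-o_p(1)$ on a small neighborhood of the origin.

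Now let $\beta^*$ correspond to $\theta(u)=e^{\gamma(u-1/2)}$, with $\gamma>0$ small. Conditions (AZ) and (AD) hold near $\beta^*$, and the limit of $T^{-1}\log\det\Sigma_{\beta^*}$ is zero. The true transfer function $1-e^{-i\lambda}$ satisfies the conditions of Proposition S2(ii).

The frequency average of $f_0/f$ is $2/(1+\theta)$ for $\theta<1$ and $2/\{\theta(1+\theta)\}$ for $\theta>1$. Therefore
$$Q(\beta^*)=2\int_0^{1/2}\frac{1+e^{-2\gamma x}}{1+e^{-\gamma x}}\,dx<1 .$$
Since $\min L_T\le Q(\beta^*)+o_p(1)$, both claims follow. ∎

### S5 Proofs of Theorems 3.3 and 4.2

We use only three properties of the data: they are centered Gaussian, $\Sigma_0$ has symbol $f_0$, and (S5) holds. The permitted error changes $\Sigma_0$ by $O(1/T)$ in operator norm, and changes (S5) by $O_{L^2}(T^{-1/2})$. It therefore preserves all three.

*The first step.* Put $\bar L(\beta)=\langle\log(f_\beta+\eta)+(f_0+\eta)/(f_\beta+\eta)\rangle$. By (S2) and (S3), $L_T^W-\bar L$ and its first two derivatives are uniformly $O_p(\delta_T)$, where $\delta_T=\eta^{-C}\sqrt{\log T/T}$. The third derivatives of $\bar L$ are $O(\eta^{-C})$.

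Since $\psi(x)\ge(\sqrt x-1)^2$, condition (AI) gives
$$\bar L(\beta)-\bar L(\beta_0)\ge c\langle(f_\beta-f_0)^2\rangle\ge c|\beta-\beta_0|^2 .$$
Thus $\hat\beta-\beta_0=O_p(\delta_T^{1/2})$. For small enough $\alpha$, with probability tending to one,
$$0=\nabla L_T^W(\beta_0)+\{H+o_p(1)\}(\hat\beta-\beta_0),\qquad H=\Big\langle\frac{\nabla f\,\nabla f^\top}{(f_0+\eta)^2}\Big\rangle .$$

We have $|\nabla_\gamma f|\le Cf$ and $|\nabla_\omega f|\le Cf^{1/2}$, and $f^{-1/2}$ is integrable. Hence $H_{\gamma\gamma}\to2\Gamma$ and $H_{\omega\gamma}=O(1)$.

Near $z_k$, a derivative of $f$ in $\omega$ equals minus the derivative of the quadratic form (2) along the induced displacement of $z_k$, up to $O(|z-z_k|^2)$. Integration in polar coordinates shows that all eigenvalues of $H_{\omega\omega}$ have exact order $\log(1/\eta)=\alpha\log T$.

With $g=\nabla f/(f_0+\eta)^2$, the score is $\langle f_0g\rangle-T^{-1}X^\top\mathcal T(g)X$. By (S2), $\sqrt T$ times the score has mean $o(1)$ and covariance $2\langle f_0^2gg^\top\rangle+o(1)$. This covariance is at most $2H+o(1)$, and its $\gamma$ block tends to $4\Gamma$. The eigenvalues of these scaled quadratic forms are $O(\eta^{-C}T^{-1/2})=o(1)$, so the $\gamma$ block is asymptotically normal.

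After rescaling the $\omega$ coordinates by $\sqrt{\log T}$, the Hessian is asymptotically block diagonal with bounded inverse, and $\sqrt T$ times the score is $O_p(1)$. The claims for $\hat\gamma$ and $\hat\omega$ follow. Consequently $\hat s_k-s_k^+=O_p(T^{-1/2})$.

*The second step.* Let $z_k$ be an exit of $A_0$, so that $s_k^+=s_k^0$, and write $F=F_{z_k,T}$. By (S6), $F(0,s_k^0)=O_p(T^{-1/2})$. Tightness of the derivatives then gives $F(0,\hat s_k)=O_p(T^{-1/2})$.

By (S5), $\partial_wF(0,\hat s_k)$ converges in law to $i\partial_\lambda A_0(z_k)\int e^{-s_k^0x^2/2}dW_{z_k}$, which is almost surely nonzero. Apply Rouché's theorem. For each $\varepsilon>0$, there is a fixed disc about the origin in which $F(\cdot,\hat s_k)$ has exactly one zero, with limiting probability at least $1-\varepsilon$. This zero is $O_p(T^{-1/2})$. When $z_k$ is real, it is real by conjugate symmetry.

Under (S7), $\hat z_k$ corresponds to a point $\hat w=O_p\{(\log T)^{-1/2}\}$. The zero just found is therefore the one that defines $\tilde z_k$. Undoing the scaling gives $\tilde z_k-z_k=O_p(1/T)$, which proves Theorem 3.3.

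*Direction.* At an exit, the same estimates give $|V(\hat z_k;\hat s_k)|=O_p\{(\log T)^{-1/2}\}$. At an entry, $s_k^0-s_k^+=2\operatorname{Re}s_k^0\ne0$. By (S6) and (S7), $|V(\hat z_k;\hat s_k)|$ then converges in law to the modulus of a Gaussian variable with positive variance. This proves Theorem 4.2. ∎

### S6 Proof of Theorem 3.4

The constraints make nearby laws almost singular, so the usual information bound does not suffice. We separate them from the rest of the data and average over the exit positions.

In the exit, entry and $\gamma$ coordinates respectively, write
$$\beta=\beta_0+\big(\tau/T,\ \xi/\sqrt{T\log T},\ h/\sqrt T\big),\qquad\vartheta=(\xi,h).$$
All estimates below are uniform for bounded $(\tau,\vartheta)$. Let $\Pi=\Pi_{\beta_0}$ and $e_k=e_k(\beta_0)$. Observing $X$ is equivalent to observing
$$Y=(I-\Pi)X,\qquad Z_k=T(\Pi e_k)^*X\quad(k\le m).$$
We regard $Z$ as a vector in $\mathbb R^m$. If $m=0$, then $Y=X$ and Steps 2 and 3 are not needed.

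*Step 1: the information in $Y$.* Let $D_\beta=(I-\Pi)B_\beta$, and let $\Sigma_\beta^Y=D_\beta D_\beta^*$ on the range of $I-\Pi$. The difference $A_\beta-A_{\beta_0}$ is the sum of two symbols. One is $o(T^{-1/2})$, and the other is $T^{-1/2}$ times a bounded symbol that vanishes at the zeros. For $v$ in the range of $I-\Pi$, Lemmas S1 and 2.3 therefore give
$$\|(D_\beta-D_{\beta_0})^*v\|\le o(1)\|D_{\beta_0}^*v\|.\tag{S13}$$
In particular, the $j$th eigenvalue of $\Sigma_\beta^Y$ is at least $cj/T$.

Let a dot denote a directional derivative in $\beta$. The Fisher information of $Y$ in that direction is $\frac12\|M+M^*\|_F^2$, where
$$M=(\Sigma^Y)^{-1/2}\dot DD^*(\Sigma^Y)^{-1/2}.$$
For any unit direction, it is at most $C\operatorname{tr}(\Sigma^Y)^{-1}=O(T\log T)$.

For a direction $h$ in $\gamma$, Lemma S1 gives $\|M\|\le C$. Put $R_\eta=(\Sigma^Y)^{1/2}(\Sigma^Y+\eta)^{-1/2}$, with $\eta$ now fixed. The eigenvalue bound gives $\|I-R_\eta\|_F^2\le C\eta T$, so
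$$\|M+M^*\|_F\le\|R_\eta(M+M^*)R_\eta\|_F+C\sqrt{\eta T}.$$
Half the square of the first term on the right is the information in $Y$ after adding white noise of variance $\eta$. This is at most the information in $X$ after adding such noise, which by (S2) is $\frac T2\langle\dot f^2/(f+\eta)^2\rangle+O_\eta(1)$. Let $T\to\infty$ and then $\eta\to0$. The information of $Y$ in direction $h$ is thus at most
$$T\{h^\top\Gamma h+o(1)\}.\tag{S14}$$

Total variation distance is bounded by the integral of the square root of the information along a path. Hence changing $\tau$ changes the law of $Y$ by $o(1)$. Changing $\vartheta$ from zero changes it by at most $C|\vartheta|$.

*Step 2: the form of $Z$.* We have $Z_k=y_k(\beta)^*\epsilon$, where $y_k(\beta)=TB_\beta^*\Pi e_k$. By (S9), $\|y_k(\beta_0)\|\le C$.

Every derivative of $A$ in non-exit coordinates vanishes at $z_k$. By (S4) and (S9), the corresponding derivatives of $B^*$ map $\Pi e_k$ to vectors of norm $O(T^{-1/2})$. Taylor's formula then gives
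$$y_k(\beta)=y_k(\beta_0)+\dot B_\tau^*e_k+\sqrt T\,\dot B_h^*e_k+o(1),$$
where $\dot B_\tau$ and $\dot B_h$ are derivatives at $\beta_0$ in the directions $\tau$ and $h$. In the last term, Lemma S1 and (S9) allow $\Pi e_k$ to be replaced by $e_k$. The $\tau$ derivatives of the remainder, of any fixed order, are also $o(1)$.

Let $\phi_k=e^{-s_kx^2/2}$ and $w_k(\tau)=s_ka_k-ib_k$, where $(a_k,b_k)$ is the part of $\tau$ that moves $z_k$. Differentiating the identities $A_\beta(z_k(\beta))=0$ and $\partial_uA=is_k\partial_\lambda A$ gives, at $z_k$,
$$\dot A_\tau=-iw_k(\tau)\,\partial_\lambda A,\qquad\partial_u\dot A_h-is_k\partial_\lambda\dot A_h=i(h^\top\nabla_\gamma s_k)\,\partial_\lambda A .$$
By (S4), up to a linear form in $\epsilon$ with coefficients of norm $o(1)$,
$$Z_k=y_k(\beta_0)^*\epsilon+i\partial_\lambda A(z_k)\big\{(h^\top\nabla_\gamma s_k)\,\epsilon_{z_k}[x\phi_k]-w_k(\tau)\,\epsilon_{z_k}[\phi_k]\big\}.\tag{S15}$$

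We next condition on $Y$. Put $\tilde D_\beta=(\Sigma^Y_{\beta_0})^{-1/2}D_\beta$ and $\tilde Y=(\Sigma^Y_{\beta_0})^{-1/2}Y$. For an independent white noise $\epsilon'$, define
$$\epsilon^\beta=\epsilon'+\tilde D_\beta^*(\tilde D_\beta\tilde D_\beta^*)^{-1}(\tilde Y-\tilde D_\beta\epsilon').$$
Under $\beta$, the pair $(Y,\epsilon^\beta)$ has the law of $(Y,\epsilon)$. We may therefore take $Z_k=y_k(\beta)^*\epsilon^\beta$.

By (S13), $\|\tilde D_\beta-\tilde D_{\beta_0}\|=o(1)$, and the $\tau$ derivatives of $\tilde D_\beta$ are $O(T^{-1/2})$. Thus $\epsilon$ in (S15) may be replaced by $\epsilon^0=\epsilon^{\beta_0}$. This is a fixed function of $(Y,\epsilon')$, and its covariance is $I+o(1)$ in operator norm under all the local laws.

The remainder is linear in $(\tilde Y,\epsilon')$, and its coefficients and their $\tau$ derivatives are $o(1)$. By Sobolev's inequality, it is $o_p(1)$ in $C^1$ on each bounded cube of values of $\tau$. We have shown that, in this sense,
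$$Z=\Psi\{\tau-\Delta(h)\}+o_p(1),\tag{S16}$$
where $\Psi$ and $\Delta(h)\in\mathbb R^m$ are defined by
$$\Psi_k(\tau)=y_k(\beta_0)^*\epsilon^0-i\partial_\lambda A(z_k)\,w_k(\tau)\,\epsilon^0_{z_k}[\phi_k],\qquad w_k\{\Delta(h)\}=(h^\top\nabla_\gamma s_k)\frac{\epsilon^0_{z_k}[x\phi_k]}{\epsilon^0_{z_k}[\phi_k]} .$$
The affine map $\Psi$ depends only on $(Y,\epsilon')$, and its inverse is $O_p(1)$. The last fraction converges in law to a ratio of independent Gaussian variables with positive variances.

*Step 3: averaging over $\tau$.* Let $\tau$ be uniform on $[-K',K']^m$. By Step 1, at a total variation cost $o(1)$, we may give $Y$ its law under $(0,\vartheta)$ and make it independent of $\tau$.

Put $\tau'=\Psi^{-1}(Z)$. By (S16), $\tau'=\tau-\Delta(h)+o_p(1)$ in $C^1$. With probability tending to one, this map is injective on the cube and has Jacobian near one. Given $(Y,\epsilon')$, the law of $\tau'$ is therefore within $C|\Delta(h)|/K'+o_p(1)$ of the uniform law.

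Let $\mathcal R_\vartheta$ be the product of the law of $Y$ under $(0,\vartheta)$, the law of $\epsilon'$, and this uniform law. Then
$$d_{TV}\{\operatorname{law}(Y,\epsilon',\tau'),\mathcal R_\vartheta\}\le\varepsilon_{K'}+o(1),\qquad\varepsilon_{K'}\to0\text{ as }K'\to\infty.\tag{S17}$$
Moreover, $X$ is a function of $(Y,\epsilon',\tau')$ that does not depend on $\vartheta$. Up to the error in (S17), every estimator is thus a randomized estimator based on $Y$ alone.

*Step 4: conclusions.* For (a), take $\xi=0$ and $h=y\Gamma^{-1}\ell$. Give $y$ the cosine-squared prior on $[-K_1,K_1]$, whose information is $\pi^2/K_1^2$. We may truncate an estimator of $\ell^\top h$ to the range of that quantity, so that the loss is bounded.

The van Trees inequality bounds the Bayes risk for $y$ below by the reciprocal of the prior information plus the mean Fisher information (Gill and Levit, 1995). With $v=\ell^\top\Gamma^{-1}\ell$, (S14) and (S17) show that the Bayes risk for $\ell^\top h$ is at least
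$$\frac{v^2}{v+\pi^2/K_1^2}-CK_1^2\varepsilon_{K'}-o(1).$$
Let $T$, $K'$ and $K_1$ tend to infinity in that order. This proves (a).

For (b) and (c), choose $\vartheta$ small enough that $d_{TV}(\mathcal R_\vartheta,\mathcal R_0)\le1/4$. Then choose $K'$ large. By (S17), the laws of $(Y,\epsilon',\tau')$ under $0$ and under $\vartheta$ are eventually within distance $1/2$.

For (b), let $\vartheta$ move the entry coordinate in question. An estimator with the stated accuracy would separate these two laws with error tending to zero, which is impossible.

For (c), take $\vartheta=(0,h)$ with $h^\top\nabla_\gamma s_k\ne0$. Let a subscript $k$ select the coordinates of $z_k$. An estimator with the stated accuracy gives $\check\tau_k$ with $\check\tau_k-\tau_k\to0$ in probability under both mixtures. Under the first, $\check\tau_k-\tau_k'\to0$ in probability. Under the second, $\check\tau_k-\tau_k'=\Delta_k(h)+o_p(1)$, whose limit law has no atom at zero. The statistic $\check\tau_k-\tau_k'$ would again separate the two laws, a contradiction. ∎
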